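# Understanding What Survives Oversmoothing in Diffusion-Based GNNs From the Perspective of the Weisfeiler–Leman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based graph diffusion drives all node features to one common value, the smoothing feature. This collapse is usually read as a loss of expressive power. We determine exactly which graphs the smoothing feature distinguishes in the nonlinear, time-discretized model. For almost every choice of dot-product attention weights, two connected labelled graphs have the same smoothing feature if and only if normalized colour refinement cannot tell them apart. This holds with a single channel, for graphs of all sizes at once, and without activation functions or pooling. When the labels include degrees, the limit at any one node is as powerful as the Weisfeiler–Leman test on graphs of equal order. We deduce this from a stronger theorem: the smoothing features of inequivalent graphs with nonconstant labels satisfy no analytic relation. Exact interpolation by linear decoders and universal approximation follow. In contrast, the smoothing feature of linear diffusion with two labels depends on only three edge counts. The proof uses a zero-temperature expansion to untie the layers of an infinitely deep weight-tied network.

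## 1 Introduction

Diffusion-based Graph Neural Networks (GNNs) update node features by repeated averaging with attention weights [5]. As depth grows, the features of a connected graph converge to a common value. This phenomenon, oversmoothing, is commonly described as an exponential loss of expressive power [12, 18], and many architectures have been designed to prevent it [7, 16, 17].

Zhao et al. [21] asked what the common value is. For linear diffusion, where attention is computed once from the input, they identified it as the average of the input against an invariant measure. For nonlinear diffusion, where attention is recomputed at every step, they proved that the features merge but did not describe the limit. They left the nonlinear analysis, and the effect of oversmoothing on graph-level tasks, to future work.

These two questions are linked. A graph-level predictor does not need the nodes of one graph to stay apart. It needs different graphs to have different limits. Expressivity theorems for finite depth do not settle whether they do, because two graphs can be separated at finite depth and still have the same limit.

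We show that, for almost all weights, the limit of nonlinear attention diffusion separates every pair of graphs that any softmax message-passing network can separate by its set of node features. Our contributions are as follows. (1) We prove that the smoothing feature is a complete invariant for normalized colour refinement, already in dimension one. (2) We prove that the smoothing features of inequivalent graphs are analytically independent functions of two attention parameters. (3) We derive interpolation and universal approximation theorems for fully oversmoothed networks. (4) We show that completeness fails for linear diffusion with every attention function.

### 1.1 Related Work

**Oversmoothing.** Convergence to a collapsed state is known for graph convolutions [12], attention networks [18] and graph diffusion [21]. Existence of the limit also follows from the theory of backward products of stochastic matrices [6]. Such limits are studied as invariant means in [13]. Several works argue that smoothing need not be harmful [3, 8, 9], including for graph-level tasks [15]. To our knowledge, none determines the separating power of the collapsed limit of attention.

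**Expressive power.** Message-passing networks are bounded by the Weisfeiler–Leman test (1-WL), and suitable networks attain this bound [11, 19]. Mean and softmax aggregation see only the proportions in a neighbourhood [19, 20].

The closest results to ours are those of Amir et al. [1] and Bravo, Kozachinskiy and Rojas [4], who attain 1-WL with one-dimensional features. They use sum aggregation, a nonlinear activation, a finite depth and a sum readout, and their proofs keep distinct node colours apart. Specially constructed recurrent GNNs also attain the message-passing limit [14]. Our network only averages, and it is read after all nodes have merged. We borrow the use of rational independence from [4] and a dimension count from [1].

### 1.2 Organization

Sec. 2 fixes the model. Sec. 3 gives the basic properties of the smoothing feature and treats the linear case. Sec. 4 states the main results, Theorems 5, 7 and 9. Sec. 5 develops the method and derives Theorem 7. Sec. 6 compares the results with earlier work, and Sec. 7 works out an example. The remaining proofs are in the appendices.

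## 2 Background

**Notations.** Every graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, undirected and connected, with a self-loop at each node. Thus $u\in\mathcal N(u)$. Nodes carry labels $\ell(u)$ from a countable alphabet $\Sigma$. An encoder $E:\Sigma\to\mathbb R^d$ gives the input $X(u)=E(\ell(u))$.

The encoder is *non-resonant* if $\sum_\sigma n_\sigma E(\sigma)\ne0$ for every nonzero, finitely supported integer vector $(n_\sigma)$ with $\sum_\sigma n_\sigma=0$. Examples are one-hot encoders, injective encoders of two labels and, almost surely, independent Gaussian embeddings in any dimension.

"Analytic" means real analytic. We often use that a nonzero analytic function on $\mathbb R^m$ vanishes only on a null set.

**Graph Diffusion.** Given an attention function $\Phi$ and a step size $\tau\in(0,1]$, nonlinear graph diffusion is

$$
H_{t+1}=H_t+\tau[A(H_t)-I]H_t,\qquad H_0=X. \tag{1}
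$$

The rows of $H_t$ are the features $h_t(u)$. The attention matrix vanishes off the edges, and for $v\in\mathcal N(u)$,

$$
A(H)(u,v)=\frac{e^{\Phi(h(u),h(v))}}{\sum_{w\in\mathcal N(u)}e^{\Phi(h(u),h(w))}} .
$$

This is the explicit Euler form of GRAND [5], and $\tau=1$ is the nonlinear model analysed in [21]. *Linear* diffusion replaces $A(H_t)$ by $A(X)$. Dot-product attention is

$$
\Phi(x,y)=\langle W_1x+w_0,\;W_2y\rangle,\qquad W_1,W_2\in\mathbb R^{d'\times d},\ w_0\in\mathbb R^{d'}. \tag{2}
$$

**Definition 1 (Smoothing feature).** The smoothing feature $b(\mathcal G)\in\mathbb R^d$ is the common limit of $h_t(u)$, $u\in\mathcal V$, as $t\to\infty$.

**Colour Refinement.** Put $\chi_0=\ell$ and $\chi_{t+1}(u)=(\chi_t(u),p_u^t)$, where $p_u^t$ is the distribution of $\chi_t(v)$ for a uniformly chosen $v\in\mathcal N(u)$. We call $\chi_t(u)$ the *colour of level $t$*. This is 1-WL with counts replaced by proportions.

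**Definition 2 (Equivalence).** We write $\mathcal G\sim\mathcal G'$ if the sets $\chi_t(\mathcal V)$ and $\chi_t(\mathcal V')$ coincide for every $t$.

## 3 Smoothing Feature of Graph Diffusion

We first record the basic properties of the limit. Write $H_t=P_tX$, where $P_t$ is the product of the first $t$ update matrices in (1).

**Proposition 3.** *Let $\Phi$ be continuous.*

*(i) All rows of $P_t$ converge to one probability vector $\mu_X$, so $b(\mathcal G)=\sum_v\mu_X(v)X(v)$. The limit is continuous under locally uniform convergence of $\Phi$.*

*(ii) If $\Phi$ is analytic in its arguments and parameters, then $b(\mathcal G)$ is jointly analytic in the parameters, the input and $\tau$.*

*(iii) If $\mathcal G\sim\mathcal G'$, then $b(\mathcal G)=b(\mathcal G')$.*

The proof is in Appendix A.2. The formula in (i) has the same shape as the linear formula of [21], but the two carry very different amounts of information.

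**Proposition 4.** *Let $\Sigma=\{0,1\}$. For every encoder, dimension and attention function, the smoothing feature of linear diffusion depends only on $m_{00},m_{01},m_{11}$, where $m_{\sigma\sigma'}$ counts the ordered adjacent pairs with labels $\sigma,\sigma'$.*

The proof is in Appendix A.3.

## 4 Expressivity View for Oversmoothing

### 4.1 Completeness of the Smoothing Feature

Our first result is the converse of Proposition 3(iii).

**Theorem 5.** *Let $d,d'\ge1$ and let the encoder be non-resonant. For $\tau=1$, and for all but countably many $\tau\in(0,1)$, almost every choice of weights in (2) satisfies*

$$
b(\mathcal G)=b(\mathcal G')\iff\mathcal G\sim\mathcal G'\qquad\text{for all graphs }\mathcal G,\mathcal G'.
$$

*The same conclusion holds in two further cases:*

*(a) for (2) with $w_0=0$, almost surely, when the vectors $E(\sigma)$ are drawn independently from a density;*

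*(b) for additive attention $\Phi(x,y)=\sum_{i=1}^m a_i\varphi(\langle w_i,x\rangle+\langle w_i',y\rangle+s_i)$, with $m\ge2$ and $\varphi$ analytic and not affine.*

In particular, for such weights and inequivalent graphs, the distance between any node feature of $\mathcal G$ and any node feature of $\mathcal G'$ tends to a positive constant, while distances within each graph tend to zero.

**Corollary 6.** *Take weights as in Theorem 5.*

*(i) If each label records the degree of its node, then two graphs of equal order have the same smoothing feature exactly when 1-WL does not distinguish them.*

*(ii) On $n$-cycles with two labels, the smoothing feature takes at least $2^n/(2n)$ values. For linear diffusion it takes at most $(n+1)^2$.*

The proofs are in Appendices A.4 and A.5.

### 4.2 Analytic Independence

Both statements come from the smallest instance of the model. Take $d=1$, $\tau=1$ and $\Phi(x,y)=(\beta x+\gamma)y$:

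$$
h_{t+1}(u)=\frac{\sum_{v\in\mathcal N(u)}e^{(\beta h_t(u)+\gamma)h_t(v)}\,h_t(v)}{\sum_{v\in\mathcal N(u)}e^{(\beta h_t(u)+\gamma)h_t(v)}}. \tag{3}
$$

Denote its smoothing feature by $b_{\mathcal G}(\beta,\gamma)$.

**Theorem 7.** *Fix a non-resonant scalar encoder. Let $\mathcal G_1,\dots,\mathcal G_N$ be pairwise inequivalent, each carrying at least two distinct labels. If $Q:\mathbb R^N\to\mathbb R$ is analytic and*

$$
Q\big(b_{\mathcal G_1}(\beta,\gamma),\dots,b_{\mathcal G_N}(\beta,\gamma)\big)=0\qquad\text{for all }(\beta,\gamma)\in\mathbb R^2,
$$

*then $Q=0$.*

**Remark 8.** Separation of two graphs is the case $Q(y_1,y_2)=y_1-y_2$. The full theorem says that the two-parameter family of outputs lies in no analytic hypersurface $\{Q=0\}$ of $\mathbb R^N$, however large $N$ is. Graphs with a single label must be excluded, since their features never move.

### 4.3 Universality at Infinite Depth

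We now run several copies of (3) in parallel, each with its own parameters, and call them *channels*.

**Theorem 9.**

*(i) In the setting of Theorem 7, almost every choice of $N$ channels has the following property: any real targets for $\mathcal G_1,\dots,\mathcal G_N$ are fitted exactly by a linear decoder of the smoothing features.*

*(ii) Consider graphs with at most $n$ nodes and arbitrary features $X(u)\in\mathbb R^d$, which serve as the labels in Definition 2. Let a channel with parameter $\vartheta=(w,s,\beta,\gamma)$ start from $\tanh(\langle w,X(u)\rangle+s)$. For almost every choice of $2nd+1$ channels, the vector of smoothing features separates all inequivalent inputs. On each compact set of inputs, every continuous $\sim$-invariant function is then a uniform limit of ReLU networks applied to this vector.*

The proof is in Appendix A.6. By Proposition 3, no other function can be such a limit.

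## 5 Zero-Temperature View for Oversmoothing

The obstacle in Theorem 7 is that infinitely many layers share the same two parameters, so no layer can be varied separately.

As $\gamma\to\infty$, however, attention selects maxima, and maxima spread through a graph in finite time. Expanding around this regime shows that a relation among the limits persists when the first layer receives new, free parameters. The later layers are perturbed in the process, so we work with a class of networks that is closed under these perturbations.

Fix the data of Theorem 7. Let $\mathcal V$ be the disjoint union of the node sets $\mathcal V_1,\dots,\mathcal V_N$, let $D$ be the largest diameter, and put $c_\sigma=E(\sigma)$. We abbreviate

$$
\operatorname*{avg}_{v\in S}\,[f(v)\mid s(v)]=\frac{\sum_{v\in S}e^{s(v)}f(v)}{\sum_{v\in S}e^{s(v)}} .
$$

### 5.1 Schemes and Hard Attention

**Definition 10 (Scheme).** A *scheme of level $j$* has a parameter $\xi\in\mathbb R^m$, whose first coordinate is $\beta$. It consists of analytic functions $x(u),\psi_t(u),r_t(u)$ of $\xi$, for $u\in\mathcal V$ and $t\ge j$, such that:

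- $x(u)$ depends on $u$ only through $\chi_j(u)$;
- $\psi_t(u)$ and $r_t(u)$ depend on $u$ only through $\chi_t(u)$, and vanish for all large $t$.

Its dynamics are $h_j=x$ and

$$
h_{t+1}(u)=\operatorname*{avg}_{v\in\mathcal N(u)}\big[h_t(v)\bigm|\beta h_t(u)h_t(v)+\psi_t(v)+\gamma(h_t(v)-r_t(v))\big]. \tag{4}
$$

The scheme *satisfies $Q$* if $Q$ vanishes at the vector of the $N$ limits for all $(\xi,\gamma)$.

Since (4) eventually agrees with (3), the limits exist and are analytic in $(\xi,\gamma)$.

The *initial scheme* $\mathcal S_0$ has level $0$, $\xi=\beta$, $x=X$ and $\psi=0$. It has $r_t=0$ for $t\ge1$, and $r_0$ is a constant $r_*$ outside the rational span of the $c_\sigma$. A constant does not affect the softmax, so $\mathcal S_0$ is the network (3) and satisfies $Q$.

For any scheme and any nonempty sets $S_t(u)\subseteq\mathcal N(u)$, define analytic functions of $\xi$ by $g_j=x$ and

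$$
g_{t+1}(u)=\operatorname*{avg}_{v\in S_t(u)}\big[g_t(v)\bigm|\beta g_t(u)g_t(v)+\psi_t(v)\big],\qquad k_t=g_t-r_t. \tag{5}
$$

Over all choices of the sets, only countably many functions $k_t(v)$ arise. Call $\xi$ *typical* if no nonzero function in their rational span vanishes at $\xi$. Almost every $\xi$ is typical.

Fix a typical $\xi^*$. Choose $S_t(u)$ recursively as the set of $v\in\mathcal N(u)$ that maximize $k_t(v)$ at $\xi^*$. We call the resulting $g$ the *hard trajectory*. It has three properties.

- **(H1)** The functions $k_t(v)$, $v\in S_t(u)$, are identical, because $\xi^*$ is typical.
- **(H2)** The function $g_t(u)$ depends on $u$ only through $\chi_t(u)$, by induction on $t$.
- **(H3)** There is $T\ge j+2$ such that $\psi_t=r_t=0$ for $t\ge T$, and $g_T$ equals a single function $g^a$ on each $\mathcal V_a$.

To see (H3), note that once $r_t=0$, (H1) shows that each node copies the function that is largest at $\xi^*$ in its neighbourhood. After $D$ such steps, all nodes of a graph agree.

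### 5.2 Untying a Layer

Let $\Lambda$ be the rational span of the functions $k_t(v)$, $j\le t<T$, of the hard trajectory. Fix a basis of $\Lambda$. For $\eta\in\mathbb R^{\dim\Lambda}$, let $\theta_\eta:\Lambda\to\mathbb R$ be the $\mathbb Q$-linear map taking the values $\eta$ on this basis.

The *successor* of the scheme has level $j+1$ and parameter $(\xi,\eta)$. It is defined by

$$
x'(u)=\operatorname*{avg}_{v\in\mathcal N(u)}\big[x(v)\bigm|\beta x(u)x(v)+\psi_j(v)+\theta_\eta(k_j(v))\big], \tag{6}
$$

$$
\psi_t'=\psi_t+\theta_\eta(k_t),\qquad r_t'=g_t\qquad(j<t<T),
$$

and $\psi'_t=r'_t=0$ for $t\ge T$. It is a scheme by (H2). The functions $r'_t$ do not depend on $\eta$.

**Theorem 11 (Untying).** *If a scheme satisfies $Q$, then*

*(i) $Q(g^1,\dots,g^N)=0$ for all $\xi$;*

*(ii) its successor satisfies $Q$.*

The proof is in Appendix B.1. Part (i) turns a relation at infinite depth into one at finite depth. Part (ii) lets us repeat the argument one layer deeper.

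### 5.3 Recovering the Colours

A colour $(\iota,p)$ of level $j\ge1$ is *flat* if $p$ is a point mass, necessarily at $\iota$. No colour of level $0$ is flat. We consider only colours that occur in $\mathcal V$. Let $\mathcal S_{j+1}$ be a successor of $\mathcal S_j$.

**Theorem 12.** *For every $j\ge0$, let $x,k_j$ belong to $\mathcal S_j$ and let $x'$ be given by (6). Then:*

*(i) distinct colours of level $j$ have distinct functions $x$;*

*(ii) $k_j$ is zero on flat colours, and its values on the other colours are linearly independent over $\mathbb Q$;*

*(iii) for almost every $\xi$, no nontrivial real linear combination of the functions $x'$ of the non-flat colours of level $j+1$ is constant in $\eta$.*

The proof is in Appendix B.2.

*Proof of Theorem 7.* By Lemma 13 in Appendix A.1, we can choose $j$ such that the sets $\chi_j(\mathcal V_a)$ are pairwise disjoint and no colour of level $j$ or $j+1$ is flat. By Theorem 11(ii), $\mathcal S_{j+1}$ satisfies $Q$. Let $g'$ be its hard trajectory, with maximizing sets $S'_t(u)$.

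We claim that for $u\in\mathcal V_a$, each $g_t'(u)$ is one of the functions $x'(v)$, $v\in\mathcal V_a$. This holds at $t=j+1$. Suppose it holds at time $t$, and let $v,w\in S'_t(u)$. By (H1),

$$
g'_t(v)-g'_t(w)=r'_t(v)-r'_t(w).
$$

The right side does not depend on $\eta$, so Theorem 12(iii) forces $g'_t(v)=g'_t(w)$. Hence $g'_{t+1}(u)=g'_t(v)$, which proves the claim.

Theorem 11(i) now gives nodes $u_a\in\mathcal V_a$ with

$$
Q(x'(u_1),\dots,x'(u_N))=0\qquad\text{for all }(\xi,\eta).
$$

Fix $\xi$ as in Theorem 12(iii). By Theorem 12(ii), the numbers $\theta_\eta(k_j(v))$ can be prescribed freely, one for each colour. The value $x'(u_a)$ is a nonconstant continuous function of the numbers belonging to $\chi_j(\mathcal V_a)$, and these groups are disjoint. Therefore $Q$ vanishes on a product of $N$ nondegenerate intervals, and $Q=0$. ∎

## 6 Connections and Extensions to Existing Works

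### 6.1 Interpretation of Oversmoothing

The convergence theorems in [18, 21] apply to (3), and its node-level differences vanish exponentially. Theorem 5 shows that this does not imply a loss of graph-level separating power. Proposition 4 identifies the cause: linear and nonlinear diffusion both oversmooth, but completeness requires recomputing the attention.

### 6.2 Relief of Oversmoothing

Source, reaction and killing terms [7, 16, 17, 21] are designed to keep the nodes of one graph apart. Explicit discretizations with nodewise terms, or with terms polynomial in $A$, are message-passing networks and are therefore bounded by 1-WL [11, 19]. In the setting of Corollary 6(i), none of them separates a pair of graphs that the oversmoothed network identifies.

### 6.3 Technical Improvements

Compared with [1, 4], Corollary 6(i) removes the activation function, the readout and the choice of a depth adapted to the graphs. It does need connected graphs and degree labels. The arguments in those works propagate injectivity forward through finitely many layers, which gives no information about a limit. Theorem 11 starts from an identity between limits and derives identities at finite depth.

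## 7 Verification on an Example

Consider the 7-cycles with features $0001001$ and $0000101$. They have the same edge counts, so no linear diffusion separates them in the limit.

Run (3) with $\beta=0$, and put $q=e^{-\gamma}$ with $\gamma\to\infty$. Up to errors $O(\gamma q^2)$, the vectors $1-h_2$ are

$$
q\left(\tfrac52,\tfrac52,\tfrac52,2,2,2,2\right)\qquad\text{and}\qquad q\left(\tfrac52,4,4,\tfrac52,\tfrac32,\tfrac32,\tfrac32\right).
$$

From then on, attention is uniform up to $O(\gamma q)$ and the differences decay geometrically. The mean therefore moves by $O(\gamma q^2)$ in total. The two smoothing features are

$$
1-\tfrac{31}{14}q+O(\gamma q^2)\qquad\text{and}\qquad1-\tfrac{35}{14}q+O(\gamma q^2),
$$

which differ for large $\gamma$.

## 8 Conclusions and Limitations

The limit of nonlinear attention diffusion generically determines the normalized colour refinement class of a graph. One channel suffices for separation, and finitely many suffice for universal approximation on graphs of bounded order.

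The results concern exact arithmetic. We give no lower bound on the gaps between smoothing features, and Corollary 6(ii) shows that one channel needs at least $n-\log_2(2n)$ bits already on cycles. We make no claim about training. Theorem 5 covers arbitrarily small step sizes, but not the continuous-time equation itself. We also do not know whether non-resonance can be weakened to injectivity of the encoder.

## A Proofs for Sec. 3 and 4

### A.1 Two Lemmas

**Lemma 13.**

*(i) If $\mathcal G\not\sim\mathcal G'$, then $\chi_t(\mathcal V)\cap\chi_t(\mathcal V')=\emptyset$ for all large $t$.*

*(ii) If $\chi_j(u)$ is flat, then all nodes within distance $j$ of $u$ have the label $\ell(u)$, and $\chi_j(u)$ is determined by this label. In particular, a neighbourhood contains at most one flat colour of level $j$.*

*Proof.* (i) By induction on $s$, the colour $\chi_{t+s}(u)$ determines the set of level-$t$ colours within distance $s$ of $u$. Choose $t$ with $\chi_t(\mathcal V)\ne\chi_t(\mathcal V')$, and take any $s$ at least both diameters.

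(ii) The case $j=1$ is the definition. Let $j\ge2$. Since $\chi_{j-1}$ is constant on $\mathcal N(u)$, so is $\chi_{j-2}$. Hence $\chi_{j-1}(u)$ is flat, and every neighbour of $u$ has this colour. Apply the induction hypothesis to the neighbours. Finally, all flat nodes in $\mathcal N(w)$ have the label $\ell(w)$, and therefore the same colour. ∎

Let $\bar A$ be the uniform attention matrix of $\mathcal G$, and let $\pi$ be its invariant measure. For complex features, put

$$
|h|_*=\|h-\pi h\|_{L^2(\pi)},\qquad\|h\|=|\pi h|+|h|_*.
$$

**Lemma 14.** *For each $\mathcal G$ and $\tau_0\in(0,1]$ there is $\delta>0$ with the following property. Let $a\in\mathbb C^d$, $r>0$, and $\tau\in\mathbb C$ with $|\tau-\tau_0|\le\delta$. Suppose that, on the ball $\|h-a\|<r$, the possibly complex scores satisfy*

$$
|\Phi(h(u),h(v))-\Phi(h(u),h(u))|\le\delta\qquad\text{on all edges}.
$$

*Then (1) maps the ball into itself. The iterates converge to a constant within $r$ of $a$, at a geometric rate depending only on $\mathcal G$ and $\tau_0$.*

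*Proof.* The matrix $M=I+\tau_0(\bar A-I)$ is reversible and irreducible, with positive diagonal. Thus $\pi Mh=\pi h$ and $|Mh|_*\le\rho|h|_*$ for some $\rho<1$.

For small $\delta$ the softmax denominators are nonzero. The update is then $h^+=Mh+M'h$, where $M'$ has zero row sums and entries $O(\delta)$. Choose $\delta$ so that $\|M'h\|\le\frac{1-\rho}2|h|_*$. Then

$$
|h^+|_*\le\tfrac{1+\rho}{2}|h|_*,\qquad|\pi h^+-\pi h|\le\tfrac{1-\rho}{2}|h|_*.
$$

Hence $\|h^+-a\|\le\|h-a\|$, and the iterates converge geometrically. ∎

### A.2 Proof of Proposition 3

(i) We use the standard argument for backward products [6]. Let $n=|\mathcal V|$. The features stay in the convex hull $K$ of the input. If $|\Phi|\le C$ on $K\times K$, every update matrix has entries at least $\varepsilon=\tau e^{-2C}/n$ on the edges, including loops. A product of $n$ consecutive update matrices therefore has all entries at least $\varepsilon^n$.

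The intervals spanned by a fixed column of $P_t$ are nested, and they shrink by a factor $1-\varepsilon^n$ every $n$ steps. This gives convergence at a rate that depends on $\Phi$ only through $C$. Each $H_t$ is continuous in $\Phi$, so the limit is too.

(ii) Fix real data with limit $b$. Extend $\Phi$ holomorphically near $(b,b)$ and near the given parameters. Lemma 14 applies on a small ball about $b$, uniformly for nearby complex parameters and step sizes. On this ball the limit is a uniform limit of holomorphic functions, so it is holomorphic. The given trajectory enters the ball after finitely many steps, each of which is analytic.

(iii) By induction, $h_t(u)$ is a function of $\chi_t(u)$, and this function is the same for all graphs. Equivalent graphs thus have the same set of features at every time. ∎

### A.3 Proof of Proposition 4

Put $w_{\sigma\sigma'}=e^{\Phi(E(\sigma),E(\sigma'))}$. Rescaling a row does not change the attention matrix. We may therefore use the symmetric weights

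$$
s_{01}=s_{10}=1,\qquad s_{00}=w_{00}/w_{01},\qquad s_{11}=w_{11}/w_{10}.
$$

The chain $A(X)$ is then reversible, with invariant measure $\mu(u)\propto\sum_{v\in\mathcal N(u)}s_{\ell(u)\ell(v)}$. The limit $\sum_u\mu(u)X(u)$ equals

$$
\frac{(s_{00}m_{00}+m_{01})E(0)+(s_{11}m_{11}+m_{01})E(1)}{s_{00}m_{00}+2m_{01}+s_{11}m_{11}}.\qquad∎
$$

### A.4 Proof of Theorem 5

One implication is Proposition 3(iii). For the other, it suffices to find, for each inequivalent pair, one choice of weights that separates it at $\tau=1$. By analyticity, these weights then separate the pair for all but countably many $\tau$. For each remaining $\tau$, almost all weights separate it. There are only countably many pairs.

Choose $w\in\mathbb R^d$ outside countably many hyperplanes, so that $c_\sigma=\langle w,E(\sigma)\rangle$ is non-resonant. With $e_1$ the first basis vector of $\mathbb R^{d'}$, take

$$
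W_1=\beta e_1w^\top,\qquad W_2=e_1w^\top,\qquad w_0=\gamma e_1.
$$

Then $\langle w,h_t\rangle$ follows (3). There are three cases.

- If both graphs have at least two labels, apply Theorem 7 with $Q=y_1-y_2$.
- If exactly one graph has a single label $\sigma$, apply Theorem 7 to the other with $Q=y-c_\sigma$.
- If both have a single label, the labels differ, and so do the limits.

In every case some $(\beta,\gamma)$ separates the pair. By continuity we may take $\beta\ne0$.

(a) Treat the finitely many vectors $E(\sigma)$ used by the pair as further parameters. Take a non-resonant scalar encoder $c$ and a separating $(\beta,\gamma)$ with $\beta\neq0$. Replacing $c_\sigma$ by $c_\sigma+\gamma/\beta$ and using the score $\beta xy$ translates the trajectory of (3) by $\gamma/\beta$. Placed in the first coordinate, this gives a separating choice with $w_0=0$. Analyticity and Fubini's theorem finish the argument.

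(b) Choose $a$ with $\varphi'(a)\varphi''(a)\ne0$, and put $\gamma'=\gamma\varphi''(a)/\varphi'(a)$. For the scalar projections $x,y$, Taylor's formula gives, locally uniformly,

$$
\frac{\varphi(a+\varepsilon y+\varepsilon\beta x+\varepsilon^2\gamma'y)-\varphi(a+\varepsilon y)}{\varepsilon^2\varphi''(a)}=(\beta x+\gamma)y+f_\varepsilon(x)+O(\varepsilon).
$$

The term $f_\varepsilon(x)$ cancels in the softmax. By Proposition 3(i), this two-neuron score separates the pair for small $\varepsilon$. ∎

### A.5 Proof of Corollary 6

(i) When degrees are known, proportions determine counts. So $\chi_t$ is the 1-WL colouring started from the labels with degrees, and adding degrees does not change the outcome of 1-WL. Graphs that 1-WL does not distinguish are therefore equivalent.

Conversely, let two graphs of equal order be equivalent, and take the stable colouring of their union. Let $e_{\kappa\nu}$ be the number of neighbours of colour $\nu$ of a node of colour $\kappa$. In each graph the class sizes satisfy $n_\kappa e_{\kappa\nu}=n_\nu e_{\nu\kappa}$. By connectivity, these equations and the order determine the sizes. Hence the colour histograms agree.

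(ii) Cycles are regular, so by the same argument equivalent $n$-cycles are indistinguishable by 1-WL. Connected graphs with this property have isomorphic labelled universal covers [2]. For cycles, this means that the two periodic words agree up to a shift and a reflection. There are therefore at least $2^n/(2n)$ classes.

For linear diffusion, the counts in Proposition 4 are determined by the number of nodes labelled $0$ and the number of edges joining different labels. ∎

### A.6 Proof of Theorem 9

(i) By Theorem 7, the functions $b_{\mathcal G_a}$ are linearly independent. Hence $\det\big(b_{\mathcal G_a}(\beta_i,\gamma_i)\big)_{a,i\le N}$ is nonzero somewhere. It is analytic, so it is nonzero almost everywhere.

(ii) We follow the dimension count behind the finite witness theorem [1]. Fix two underlying graphs, for which there are finitely many choices. Let $Y\in\mathbb R^p$, with $p\le2nd$, collect their features. Let $f(Y,\vartheta)$ be the difference of their smoothing features in one channel. This function is analytic.

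Suppose that $Y$ makes the graphs inequivalent. Choose $w$ so that the distinct features have distinct projections $a_i$. The functions $s\mapsto\tanh(a_i+s)$ have disjoint sets of complex poles, so they are linearly independent. For all but countably many $s$, their values thus form a non-resonant encoder. By Appendix A.4, $f(Y,\cdot)\not\equiv0$.

Put $m=2nd+1$, and suppose that $f(Y,\vartheta_i)=0$ for all $i\le m$ for such a $Y$. Each zero has finite order. So there are multi-indices $\alpha_i$ with

$$
\partial_\vartheta^{\alpha_i}f(Y,\vartheta_i)=0,\qquad\nabla_\vartheta\partial_\vartheta^{\alpha_i}f(Y,\vartheta_i)\ne0\qquad(i\le m).
$$

For fixed multi-indices, these conditions define a submanifold of codimension $m$ in the space of $(Y,\vartheta_1,\dots,\vartheta_m)$. Since $m>p$, its projection to $(\vartheta_1,\dots,\vartheta_m)$ is null. Taking a countable union proves separation.

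An invariant function now factors through the vector of smoothing features. On a compact set the factor is continuous, since a continuous map from a compact space onto a Hausdorff space is a quotient map. ReLU networks are dense in the continuous functions on any compact subset of $\mathbb R^m$ [10]. ∎

## B Proofs for Sec. 5

### B.1 Proof of Theorem 11

Let $\mathcal I$ be the set of triples $i=(t,u,v)$ with $j\le t<T$ and $v\in\mathcal N(u)\setminus S_t(u)$. Define

$$
\Delta_i=k_t(w)-k_t(v)\in\Lambda,\qquad w\in S_t(u).
$$

By (H1), this does not depend on $w$. Each $\Delta_i$ is positive at $\xi^*$, and hence on a common neighbourhood of $\xi^*$.

Fix a typical $\xi$ in this neighbourhood, and put $\lambda_i=\Delta_i(\xi)>0$. Such points form a set of positive measure, so by analyticity it suffices to prove both assertions at $\xi$. Constants below may depend on $\xi$.

**Step 1: an auxiliary network.** Let $q\in\mathbb C^{\mathcal I}$, and put $q_{(t,u,v)}=1$ for $v\in S_t(u)$. Start from $h_j=x$. For $j\le t<T$, average over $\mathcal N(u)$ with weights proportional to

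$$
q_{(t,u,v)}\exp\{\beta h_t(u)h_t(v)+\psi_t(v)+\gamma(h_t(v)-g_t(v))\}. \tag{7}
$$

For $t\ge T$, use (3). Let $F(\gamma,q)$ be the value of $Q$ at the vector of limits. By Proposition 3, $F$ is analytic for real $\gamma$ and positive $q$.

When $q_i=e^{-\gamma\lambda_i}$, the weights (7) are those of (4), up to a factor that does not depend on $v$. Thus

$$
F\big(\gamma,(e^{-\gamma\lambda_i})_i\big)=0\qquad(\gamma\in\mathbb R). \tag{8}
$$

**Step 2: holomorphic extension.** Put $L=1+|\gamma|$ and $K=T-j$. We claim that, for small $c>0$, the function $F$ is holomorphic and bounded on

$$
\Omega=\{(\gamma,q)\in\mathbb C\times\mathbb C^{\mathcal I}:\ |q|_\infty<cL^{-K}\}.
$$

The update (7) is a holomorphic function of the three vectors $h_t-g_t$, $\gamma(h_t-g_t)$ and $q$ near the origin. By (5), its value at the origin is $g_{t+1}$. So the error $e_t=|h_t-g_t|_\infty$ satisfies

$$
e_{t+1}\le C(Le_t+|q|_\infty)
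$$

whenever $Le_t+|q|_\infty$ is below a fixed constant. Since $e_j=0$, induction gives $Le_t\le C'L^{t-j}|q|_\infty\le C'c$ for $t\le T$, provided $c$ is small.

Now apply Lemma 14 to each graph $\mathcal G_a$, with centre $g^a(\xi)$ and radius $c_1/L$. On this ball,

$$
|(\beta h(u)+\gamma)(h(v)-h(u))|\le C''c_1.
$$

Choose $c_1$ so that this is at most $\delta$, and so that $Q$ has a bounded holomorphic extension to the polydisc of radius $2c_1$ about $(g^a(\xi))_a$. Then choose $c$ so that $h_T$ lies in these balls. The iterates are holomorphic on $\Omega$ and converge uniformly, which proves the claim. Moreover,

$$
F(\gamma,0)=Q(g^1(\xi),\dots,g^N(\xi)). \tag{9}
$$

**Step 3: separating the exponentials.** Expand $F=\sum_\alpha F_\alpha(\gamma)q^\alpha$. Each $F_\alpha$ is entire, and Cauchy's estimate gives

$$
|F_\alpha(\gamma)|\le C(L^K/c)^{|\alpha|}.
$$

By Liouville's theorem, each $F_\alpha$ is a polynomial.

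Only finitely many $\alpha$ have $\alpha\cdot\lambda$ below any given bound. So $R_\omega=\sum_{\alpha\cdot\lambda=\omega}F_\alpha$ is a polynomial for each $\omega$. For large real $\gamma$, the point in (8) lies in $\Omega$, and

$$
\sum_\omega R_\omega(\gamma)e^{-\gamma\omega}=0 .
$$

We claim that every $R_\omega$ is zero. This is immediate if $\mathcal I$ is empty. Otherwise, suppose that $\omega_0$ is the least exponent with $R_{\omega_0}\ne0$, and let $\omega_1$ be the next value of $\alpha\cdot\lambda$. Choose $\varepsilon>0$ with $(1-\varepsilon)\omega_1>\omega_0$.

For large $\gamma$ we have $L^K/c\le e^{\varepsilon\gamma\min_i\lambda_i}$. The terms with $\omega\ge\omega_1$ are therefore bounded in total by

$$
C\sum_{\alpha\cdot\lambda\ge\omega_1}e^{-(1-\varepsilon)\gamma\,\alpha\cdot\lambda}=O\big(e^{-(1-\varepsilon)\gamma\omega_1}\big).
$$

Hence $R_{\omega_0}(\gamma)\to0$ as $\gamma\to\infty$, which is impossible for a nonzero polynomial. This proves the claim. In particular $R_0=F_0=0$, and (9) gives assertion (i).

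**Step 4: substitution.** Fix real $\gamma$ and $\eta$. For $s\in\mathbb R$, put

$$
q_i(s)=\exp\{-s\lambda_i-\theta_\eta(\Delta_i)\}.
$$

Because $\xi$ is typical, $\alpha\cdot\lambda=\alpha'\cdot\lambda$ implies $\alpha\cdot\Delta=\alpha'\cdot\Delta$ in $\Lambda$. So $q(s)^\alpha$ depends on $\alpha$ only through $\alpha\cdot\lambda$.

For large $s$, the point $(\gamma,q(s))$ lies in $\Omega$. Grouping the absolutely convergent Taylor series as in Step 3 gives $F(\gamma,q(s))=0$. Since $q(s)$ is positive for every real $s$, the left side is analytic in $s\in\mathbb R$. It therefore also vanishes at $s=0$.

At $s=0$, the factor $q_{(t,u,v)}$ equals $e^{\theta_\eta(k_t(v))}$ times a factor that does not depend on $v$. Since $h_j=g_j$, the first step of (7) is then exactly (6). The later steps are the dynamics of the successor. This proves (ii). ∎

### B.2 Proof of Theorem 12

At level $0$, the values $c_\sigma$ are distinct. Suppose that $\sum_\sigma n_\sigma(c_\sigma-r_*)=0$ with integers $n_\sigma$. The choice of $r_*$ gives $\sum_\sigma n_\sigma=0$, and non-resonance gives $n=0$. So (i) and (ii) hold at level $0$.

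Assume (i) and (ii) at level $j$. We prove (iii) at level $j$, and then (i) and (ii) at level $j+1$.

**Step 1: the new features are rational functions.** For a colour $\kappa$ of level $j$, write $x_\kappa,\psi_\kappa,k_\kappa$ for the values of $x,\psi_j,k_j$, and put $z_\kappa=e^{\theta_\eta(k_\kappa)}$. By (ii), $z_\kappa=1$ for flat $\kappa$. The other $z_\kappa$ range independently over $(0,\infty)$ as $\eta$ varies.

For a colour $(\iota,p)$ of level $j+1$, equation (6) reads

$$
x'_{(\iota,p)}=\frac{\sum_\kappa w_\kappa x_\kappa z_\kappa}{\sum_\kappa w_\kappa z_\kappa},\qquad w_\kappa=p(\kappa)e^{\beta x_\iota x_\kappa+\psi_\kappa}. \tag{10}
$$

Let $(\iota,p)$ be non-flat. Then $p$ charges at least two colours, and by Lemma 13 at most one of them is flat. The denominator is thus a nonconstant affine function of the free variables, with one term for each charged colour.

Whenever the numbers $x_\kappa(\xi)$ are distinct, the numerator is not a multiple of the denominator. So, for almost every $\xi$, (10) has a pole along the hyperplane where its denominator vanishes.

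**Step 2: the hyperplanes are distinct.** Suppose that two non-flat colours $(\iota,p)$ and $(\iota',p')$ have proportional denominators for every $\xi$. Then $p$ and $p'$ charge the same non-flat colours, including some colour $\nu$. Also, either both or neither charge a flat colour.

Assume that they charge different flat colours $\kappa$ and $\kappa'$. Then $j\ge1$, and by Lemma 13 these colours have labels $\sigma\ne\sigma'$.

- If $j\ge2$, Lemma 13 shows that every colour charged by $p$ has label $\sigma$, and every colour charged by $p'$ has label $\sigma'$. This is impossible for $\nu$.
- If $j=1$, compare the constant terms with the coefficients of $z_\nu$ at $\beta=0$. Proportionality forces $\psi_\kappa-\psi_{\kappa'}$ to be constant on $\{\beta=0\}$. However, in $\mathcal S_0$ a node with flat level-$1$ colour and label $\sigma$ has $k_1=g_1=c_\sigma$. Hence $\psi_\kappa-\psi_{\kappa'}=\theta_{\eta_0}(c_\sigma-c_{\sigma'})$, where $\eta_0$ is the parameter added in passing to $\mathcal S_1$. This is a nonzero linear form in $\eta_0$, a contradiction.

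So $p$ and $p'$ have the same support. Setting $\beta=0$ shows that they are proportional, and hence equal. For distinct $\kappa,\nu$ in their support, proportionality now gives

$$
\beta\,(x_\iota-x_{\iota'})(x_\kappa-x_\nu)\equiv0 .
$$

Analytic functions on $\mathbb R^m$ form an integral domain, so (i) gives $\iota=\iota'$.

Proportionality is the vanishing of finitely many minors, which are analytic in $\xi$. Therefore, for almost every $\xi$, distinct non-flat colours have distinct polar hyperplanes.

**Step 3: conclusion.** Fix such a $\xi$. A nontrivial linear combination of the functions (10) over non-flat colours has a pole. It is therefore a nonconstant rational function, and it is not constant on the positive orthant. This proves (iii).

For a flat colour $(\iota,p)$ of level $j+1$, equations (5) and (6) give

$$
x'=x_\iota=g_{j+1}=r'_{j+1}.
$$

These functions are distinct for distinct $\iota$, and they do not depend on $\eta$. Together with (iii), this gives (i) at level $j+1$. It also shows that $x'-r'_{j+1}$ vanishes on flat colours.

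Finally, $r'_{j+1}$ does not depend on $\eta$. A nontrivial rational relation among the functions $x'-r'_{j+1}$ of the non-flat colours would therefore contradict (iii). This gives (ii) at level $j+1$. ∎
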